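\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Controllability of the planar two-legged copepod from a single Lie bracket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Larval copepods swim and turn by paddling at low Reynolds number. Balisacan, Chyba, Shanbrom and Wilkens studied a planar model of such a swimmer with two legs. Using computer algebra, they showed that it is controllable, with small growth vector $(2,3,5)$ except on two singular sets, where the growth vectors are $(2,3,4,5)$ and $(2,2,3,4,5)$. Here we give a short proof by hand of the full result. When the legs are described by their angles in the inertial frame, all iterated brackets become partial derivatives of one vector in $\R^3$. One Lie bracket and one $2\times2$ determinant then settle all three cases. The same bracket gives an explicit equation for all nonconstant abnormal trajectories of the model.
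\end{abstract}

\maketitle

\section{Introduction}

Copepods are small aquatic crustaceans, and their larvae, called nauplii, row through the water with three pairs of legs. At this scale viscosity is so important that inertia is commonly left out of the equations. Purcell's scallop theorem (\cite{purcell}) then rules out any progress by a motion which merely retraces itself, and one has to ask which positions the swimmer can reach at all.

Takagi modeled the legs as stiff slender rods (\cite{takagi}). When they move in symmetric pairs the animal travels along a line, and this case has been examined with the tools of sub-Riemannian geometry (\cite{BCRT}). Equations which also allow turning were derived by Devine (\cite{devine}). In \cite{BCSW}, Balisacan, Chyba, Shanbrom and Wilkens treated these equations, with two legs, as a control system in five dimensions. They found its small growth vector at every point and deduced that it is controllable (\cite[Theorem 3.3 and Corollary 3.4]{BCSW}). Their proof, the only earlier one known to us, uses eight iterated Lie brackets of length up to five and tests three families of five vectors for independence. It was carried out in MATLAB and Mathematica, and the brackets are too long to be printed.

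The general ideas we use are well established. Swimming at low Reynolds number is described by a connection over the space of shapes (\cite{SW}), and controllability can be read from the curvature of that connection and its derivatives (\cite{KM}); see \cite{GMZ} for a recent application of this point of view to swimmers with two links. The choice of body frame strongly affects how tractable the connection is (\cite{HC}). The easiest case is that of an abelian symmetry group, as for the Chaplygin systems of \cite{BRM} and for the copepod on a line, whose scalar curvature is used in \cite{BCRT}. There the curvature acts like a magnetic field, and its zeros produce singular points and abnormal curves, as in Montgomery's example (\cite{Mont94, Montbook}).

Here we show that the planar copepod belongs to this easiest case, although the group of rigid motions is not abelian. The water feels the directions of the legs in the inertial frame, but it does not feel the heading of the body. We therefore take those two directions as base coordinates, and the other three coordinates disappear from the coefficients of the equations. The curvature turns out to be a scalar multiple of a vector whose components, in a rotating frame, are two binomials in the cosine of half the angle between the legs. Its first and second derivatives give all three growth vectors. Apart from elementary calculus, the only result we quote is the Chow--Rashevskii theorem, which leads from the growth vectors to controllability just as it does in \cite{BCSW}. We also recover the statement on strokes in \cite{BCSW}, and we describe all nonconstant abnormal trajectories.

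\section{Methods}

In this section we recall the model of \cite{BCSW}, solve its equations in suitable coordinates, and fix the terminology from control theory.

\subsection{Model}
The body has position $(x,y)$, velocity $v=(\dot x,\dot y)^T$ and orientation $\phi$. There are $n$ legs, with $n=1$ or $2$. Leg $i$ makes the angle $\theta_i$ with the body and the angle $\alpha_i=\phi+\theta_i$ with the $x$-axis, so its unit normal is $\nu_i=(-\sin\alpha_i,\cos\alpha_i)^T$. In block form, equations (2)--(4) of \cite{BCSW} are
\begin{equation}\label{eq:model}
\begin{pmatrix} nI+\sum\nu_i\nu_i^T & \sum\nu_i\\[2pt] \sum\nu_i^T & 2\end{pmatrix}
\begin{pmatrix} v\\[2pt] \dot\phi\end{pmatrix}
=-\sum_{i=1}^n\dot\theta_i\begin{pmatrix}\nu_i\\[2pt] 2/3\end{pmatrix}.
\end{equation}
The matrix is invertible, because its quadratic form $n|v|^2+\sum(\nu_i\cdot v+\dot\phi)^2+(2-n)\dot\phi^2$ is positive definite.

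From now on $n=2$, except in the first half of Theorem \ref{thm:strokes}. We regard angles as real numbers, so the state is $q=(x,y,\phi,\theta_1,\theta_2)\in\R^5$. Growth vectors and controllability pass at once to the quotient $\R^2\times(S^1)^3$. To keep one leg on each side of the body one may add the constraint
\begin{equation}\label{eq:box}
0\le\theta_1\le\pi\le\theta_2\le2\pi,
\end{equation}
which we impose only where we say so.

\subsection{Equations of Motion}
We make the linear change of coordinates
\[
\delta=\frac{\alpha_1-\alpha_2}{2}=\frac{\theta_1-\theta_2}{2},\qquad
\beta=\frac{\alpha_1+\alpha_2}{2},\qquad
z=\frac{\theta_1+\theta_2}{6},
\]
so that $\phi=\beta-3z$. Write $c=\cos\delta$, $s=\sin\delta$ and $w=(x,y,z)^T$. In $w$-space we use the orthonormal frame
\[
e_1=(\cos\beta,\sin\beta,0)^T,\qquad e_2=(-\sin\beta,\cos\beta,0)^T,\qquad e_3=(0,0,1)^T,
\]
and we identify the plane of motion with $\spn\{e_1,e_2\}$. The vector $e_1$ bisects the legs, and $\partial_\beta e_1=e_2$, $\partial_\beta e_2=-e_1$. Since $\nu_1=ce_2-se_1$ and $\nu_2=ce_2+se_1$, we have
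\[
\sum\nu_i=2ce_2,\qquad
\sum\nu_i\nu_i^T=2s^2e_1e_1^T+2c^2e_2e_2^T,\qquad
\sum\dot\alpha_i\nu_i=2c\dot\beta e_2-2s\dot\delta e_1 .
\]
The upper block of \eqref{eq:model} says that $(2I+\sum\nu_i\nu_i^T)v=-\sum\dot\alpha_i\nu_i$. With $v=v_1e_1+v_2e_2$, the last row says that $2cv_2+2(\dot\beta-3\dot z)=-4\dot z$. Thus \eqref{eq:model} is equivalent to
\[
(1+s^2)v_1=s\dot\delta,\qquad (1+c^2)v_2=-c\dot\beta,\qquad \dot z=\dot\beta+cv_2,
\]
that is, to
\begin{equation}\label{eq:motion}
\dot w=A\dot\delta+B\dot\beta,\qquad\text{where}\qquad
A=\frac{s\,e_1}{1+s^2},\qquad B=\frac{e_3-c\,e_2}{1+c^2}.
\end{equation}
Note that $A$ and $B$ depend only on $(\delta,\beta)$.

\subsection{Control Framework}
Taking $u_i=\dot\theta_i$ as controls, bounded and measurable but with no prescribed bound, we can write \eqref{eq:model} as $\dot q=\sum u_iF_i(q)$. The distribution $D=\spn\{F_1,F_2\}$ consists of all velocities satisfying \eqref{eq:model}. By \eqref{eq:motion} it also has the frame
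\[
X=\partial_\delta+A,\qquad Y=\partial_\beta+B,
\]
where a vector $V\in\R^3$ stands for $V_1\partial_x+V_2\partial_y+V_3\partial_z$.

Let $D^k(q)$ be the span at $q$ of the iterated brackets of at most $k$ sections of $D$. By the Leibniz rule and the Jacobi identity, it suffices to use $X$, $Y$, $[X,Y]$, and the fields obtained from $[X,Y]$ by repeated bracketing with $X$ or $Y$. The \emph{small growth vector} at $q$ is the list $(\dim D^1(q),\dim D^2(q),\dots)$, ended when it reaches $5$. Its length is the \emph{degree of non-holonomy}. A point is \emph{regular} if the growth vector is constant near it, and \emph{singular} otherwise. The system is \emph{controllable} if every state can be steered to every other.

We use the Chow--Rashevskii theorem in the following form (\cite[Chapter 2]{Montbook}). If smooth vector fields $F_i$ on a connected manifold, together with their iterated brackets, span every tangent space, then any two points are joined by a finite concatenation of integral curves of the fields $\pm F_i$.

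\section{Results}

A \emph{stroke} is a motion on an interval $[0,T]$ with $\theta_i(T)=\theta_i(0)$ for each $i$. We begin with Theorem 3.1 of \cite{BCSW}, which explains why two legs are the first case of interest.

\begin{theorem}\label{thm:strokes}
With one leg, every stroke returns the body to its initial position and orientation. With two legs, some stroke changes the orientation.
\end{theorem}

\begin{proof}
With one leg the system is $\dot q=\dot\theta_1F_1(q)$. The field $F_1$ is smooth and bounded, so it has a complete flow $\Phi$. Uniqueness of solutions gives $q(t)=\Phi_{\theta_1(t)-\theta_1(0)}(q(0))$, hence $q(T)=q(0)$. For two legs, see the next example.
\end{proof}

\begin{example}
By \eqref{eq:motion} we have $\dot\beta=(1+c^2)\dot z$, so $\dot\phi=-(1+s^2)\dot z$. As in \cite[Example 3.2]{BCSW}, let $(\theta_1,\theta_2)$ run around the triangle $(0,\pi)\to(\pi,2\pi)\to(0,2\pi)\to(0,\pi)$. On the first side $z$ increases by $\pi/3$ and $s^2=1$. On each of the other sides $z$ decreases by $\pi/6$ and $s^2$ has mean $1/2$. The net rotation is $-2\cdot\frac\pi3+2\cdot\frac32\cdot\frac\pi6=-\frac\pi6$.
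\end{example}

\subsection{Controllability}
Consider the two sets of configurations
\begin{align*}
S_1&=\{q:\theta_1-\theta_2\in\pm2\arctan2+2\pi\mathbb Z\}=\{q:5c^2=1\},\\
S_2&=\{q:\theta_1-\theta_2\in2\pi\mathbb Z\}=\{q:s=0\}.
\end{align*}
The main result is the following (\cite[Theorem 3.3]{BCSW}).

\begin{theorem}\label{thm:main}
For the model \eqref{eq:model} with two legs, the small growth vector equals $(2,3,4,5)$ on $S_1$, equals $(2,2,3,4,5)$ on $S_2$, and equals $(2,3,5)$ everywhere else. The regular points are exactly those outside $S_1\cup S_2$.
\end{theorem}

\begin{proof}
Put $\Omega=[X,Y]=\partial_\delta B-\partial_\beta A$. Since $s^2(1+s^2)-(1+c^2)^2=1-5c^2$, we get
\begin{equation}\label{eq:bracket}
\Omega=\frac{s\,(s^2e_2+2c\,e_3)}{(1+c^2)^2}-\frac{s\,e_2}{1+s^2}=fZ,
\end{equation}
where
\[
f=\frac{s}{(1+c^2)^2(1+s^2)},\qquad Z=(1-5c^2)\,e_2+(4c-2c^3)\,e_3 .
\]

Fix $q$. For a smooth $\R^3$-valued function $V(\delta,\beta)$, let $J_k(V)$ be the span at $q$ of its partial derivatives of orders $0,\dots,k$, and set $J_{-1}(V)=0$. No coefficient depends on $w$, so $[X,V]=\partial_\delta V$ and $[Y,V]=\partial_\beta V$. Therefore
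\begin{equation}\label{eq:flag}
D^{k+2}(q)=D(q)\oplus J_k(\Omega)\qquad(k\ge0).
\end{equation}
A constant vector $\ell$ is orthogonal to $J_k(V)$ exactly when $\ell\cdot V$ vanishes at $q$ to order greater than $k$. Orders of vanishing add under multiplication, and $f$ has order $0$ off $S_2$ and order $1$ on $S_2$. Hence
\begin{equation}\label{eq:shift}
J_k(\Omega)=J_k(Z)\ \text{ off }S_2,\qquad J_k(\Omega)=J_{k-1}(Z)\ \text{ on }S_2 .
\end{equation}

It remains to differentiate $Z$. Let $Z'=-10c\,e_2+(4-6c^2)e_3$ be its derivative with respect to $c$. The vectors $Z,Z',e_1$ form a basis of $\R^3$ at every point, because
\begin{equation}\label{eq:det}
\det\begin{pmatrix}1-5c^2&4c-2c^3\\-10c&4-6c^2\end{pmatrix}=4+14c^2+10c^4>0 .
\end{equation}
Moreover,
\[
\partial_\delta Z=-sZ',\qquad \partial_\beta Z=(5c^2-1)\,e_1 .
\]
So $J_0(Z)$ is always a line, and there are three cases.
\begin{itemize}
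\item Off $S_1\cup S_2$, both coefficients are nonzero and $J_1(Z)=\R^3$.
\item On $S_1$ we have $J_1(Z)=\spn\{Z,Z'\}$. There $\partial_\delta\partial_\beta Z=-10cs\,e_1\ne0$, so $J_2(Z)=\R^3$.
\item On $S_2$ we have $J_1(Z)=\spn\{Z,e_1\}$. There $\partial_\delta^2Z=-cZ'\neq0$, so $J_2(Z)=\R^3$.
\end{itemize}
By \eqref{eq:shift}, the dimensions of $J_0(\Omega),J_1(\Omega),\dots$ are $(1,3)$, $(1,2,3)$ and $(0,1,2,3)$ respectively, and \eqref{eq:flag} gives the three growth vectors. The last assertion follows because the complement of $S_1\cup S_2$ is open and dense.
\end{proof}

\begin{corollary}
For the model \eqref{eq:model} with two legs, the degree of non-holonomy is $4$ on $S_1$, $5$ on $S_2$, and $3$ elsewhere. The system is controllable, and any two states satisfying \eqref{eq:box} can be joined without violating \eqref{eq:box}.
\end{corollary}

\begin{proof}
The degrees are the lengths of the vectors in Theorem \ref{thm:main}. That theorem also lets us apply the Chow--Rashevskii theorem, both on $\R^5$ and on the connected open set $U=\{0<\theta_1<\pi<\theta_2<2\pi\}$. A state on the boundary of $U$ is steered into $U$ by moving $(\theta_1,\theta_2)$ straight toward the center of the square \eqref{eq:box}, and it is reached from $U$ by the reverse motion.
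\end{proof}

\subsection{Abnormal Extremals}
Formula \eqref{eq:bracket} has a further consequence, which is not needed above. A trajectory is \emph{abnormal} if it carries an absolutely continuous, nowhere zero covector $p(t)$ which annihilates $D$ and satisfies Hamilton's equations for $u_1\langle p,F_1\rangle+u_2\langle p,F_2\rangle$. These trajectories are partially described in \cite[Section 3.2]{BCSW}. The standard argument for magnetic fields (\cite{Mont94}) finds all of them.

\begin{proposition}
A nonconstant trajectory of the two-legged model is abnormal if and only if there is a constant nonzero $\ell\in\R^3$ such that, at all times,
\begin{equation}\label{eq:abnormal}
s\,\big[(1-5c^2)(\ell_2\cos\beta-\ell_1\sin\beta)+(4c-2c^3)\,\ell_3\big]=0 .
\end{equation}
\end{proposition}

\begin{proof}
A change of frame alters Hamilton's equations only by multiples of the $\langle p,F_i\rangle$, which vanish. So we may use the frame $X,Y$, with controls $\dot\delta,\dot\beta$. Write $p=(p_\delta,p_\beta,\ell)$, with $\ell$ dual to $w$. Hamilton's equations for $p$ are
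\[
\dot\ell=0,\qquad
\dot p_\delta=-\ell\cdot(\dot\delta\,\partial_\delta A+\dot\beta\,\partial_\delta B),\qquad
\dot p_\beta=-\ell\cdot(\dot\delta\,\partial_\beta A+\dot\beta\,\partial_\beta B).
\]
The covector annihilates $D$ exactly when $p_\delta=-\ell\cdot A$ and $p_\beta=-\ell\cdot B$, and it is then nonzero exactly when $\ell\ne0$. After this substitution the last two equations become $\dot\beta h=\dot\delta h=0$ almost everywhere, where $h(t)=\ell\cdot\Omega(q(t))$.

These equations hold if $h\equiv0$, which is \eqref{eq:abnormal}. Conversely, suppose they hold and $h\not\equiv0$. On a component of the relatively open set $\{h\ne0\}$ the state is constant by \eqref{eq:motion}, hence so is $h$. By continuity the component is also closed. It is therefore the whole time interval, and the trajectory is constant.
\end{proof}

Taking $\ell_3=0$ shows that the trajectories inside $S_1$ or $S_2$ are abnormal; these are the examples in \cite[Proposition 3.5]{BCSW}.

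\section{Discussion and Conclusions}

We have obtained the growth vectors and the controllability of the two-legged copepod from the bracket \eqref{eq:bracket} and the determinant \eqref{eq:det}. The proof also shows where the singular sets come from. As $\beta$ varies, $Z$ sweeps out a surface of revolution about $e_3$. Its profile curve crosses the axis on $S_1$, and it stops and turns back on $S_2$. Each event costs one extra derivative. On $S_2$ the factor $f$ costs one more, which accounts for the repeated $2$ in the growth vector.

As a check, $\det(\Omega,\partial_\delta\Omega,\partial_\beta\Omega)=f^3\det(Z,\partial_\delta Z,\partial_\beta Z)$ is a nowhere zero multiple of $s^4(5c^2-1)$. This agrees with the expression found by computer in \cite[(14)]{BCSW}, since for $\psi=2\delta$ we have
\[
\sin^4(\psi/2)\,(25\cos2\psi+120\cos\psi+79)=8s^4(5c^2-1)(5c^2+2).
\]
The last factor also divides \eqref{eq:det}, which equals $2(1+c^2)(5c^2+2)$.

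Our conclusions concern the model \eqref{eq:model} exactly as it is posed in \cite{BCSW}, and the corner entry $2$ of its matrix matters. If that entry were $4/3$, the rotational drag of the two legs alone, the last row would read $cv_2+\frac23\dot\beta=0$. Together with $(1+c^2)v_2=-c\dot\beta$ this would force $\dot\beta=0$, and controllability would fail. The excess $2/3$ may be interpreted as a rotational drag on the body itself.

Finally, we have not addressed the normal extremals, or the paths resembling elastica which were observed numerically in \cite{BCSW}. In our coordinates the integrand of the cost used there is $u_1^2+u_2^2=2\dot\delta^2+18\dot\beta^2/(1+c^2)^2$, which again does not involve $w$. Equation \eqref{eq:motion} may therefore be a useful starting point for that question as well.

\end{document}
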